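# A Short Proof of Strong Convergence of a Viscosity Method for Generalized Equilibrium, Fixed Point and Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Liu, Zeng and Huang (2009) on viscosity approximation in Hilbert space. Their scheme finds a common solution, assumed to exist, of a monotone generalized equilibrium problem, a variational inequality and countably many nonexpansive fixed point problems. The operators in the first two problems are inverse-strongly monotone, and their step sizes stay away from both ends of the usual intervals. We show directly that the distance from the iterates to any ball around the selected solution eventually contracts at every step. The argument needs no auxiliary lemma on real sequences, no limit mapping and no division into monotone and nonmonotone cases. It also shows that four of the original hypotheses can be omitted.

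## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $\Phi:C\times C\to\mathbb R$ and $\Psi:C\to H$, the generalized equilibrium problem asks for a point of
$$\Omega=\{u\in C:\Phi(u,v)+\langle\Psi u,v-u\rangle\ge0\ \ \forall v\in C\}.\tag{1.1}$$
This set is written $\mathrm{EP}(\Phi)$ when $\Psi=0$, the case of an equilibrium problem [1, 2]. It is written $\mathrm{VI}(\Psi,C)$ when $\Phi=0$, the case of a variational inequality. We call $B:C\to H$ inverse-strongly monotone with constant $\mu>0$ when
$$\langle Bx-By,x-y\rangle\ge\mu\|Bx-By\|^2\quad\forall x,y\in C.\tag{1.2}$$
Nonexpansive means $1$-Lipschitz, and $F(T)$ stands for the fixed point set of $T$.

The viscosity method goes back to Moudafi [3] in 2000. In 2007, S. Takahashi and W. Takahashi [4] applied it to an equilibrium problem coupled with one nonexpansive mapping. Yao, Liou and Yao [5] treated infinitely many mappings $T_1,T_2,\dots$ by means of the nested mappings $S_n$ of Shimoji and Takahashi [6]. In 2009, Liu, Zeng and Huang [7, Theorem 3.1] obtained strong convergence to a point of $\bigcap_kF(T_k)\cap\Omega\cap\mathrm{VI}(A,C)$ for the scheme (3.1) below. They first derive $x_{n+1}-x_n\to0$ from Suzuki's lemma [8]. They then identify weak cluster points by three different arguments, one of which requires the limit of the $S_n$, and finish with Xu's lemma [9].

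A second approach to such theorems uses Maingé's lemma [10], or its descendants [11, 12], to avoid comparing consecutive steps of the scheme. General convergence principles for sequences of mappings were given by Aoyama and Kohsaka [13] and by Aoyama and Toyoda [14]. The closest and most direct treatment known to us is the recent one of Sulaver [15], for a related scheme with no $\Psi$ and with constant projection step sizes. There the limit of the $S_n$ is replaced by a descent estimate at finite depth. The residuals are transferred to fixed reference operators, and convergence is proved in two cases, according to whether the distance to the solution is eventually nonincreasing.

The purpose of this paper is to prove the whole theorem of [7] more simply than by either approach. Two observations make this possible. First, a single inequality, (2.5), describes both the equilibrium step and the projection step. Tested at the solution it gives descent, and tested at an arbitrary point it identifies weak limits. Second, the distance to a ball around the solution can fail to contract only finitely often, since infinitely many failures would produce a weak limit contradicting the definition of that solution. The three lemmas we use are forms of known facts, and each is proved in a few lines.

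## 2. Preliminaries

We take for granted Banach's contraction principle, weak sequential compactness of bounded closed convex sets, and weak lower semicontinuity of lower semicontinuous convex functions. We also use that the metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive and satisfies
$$\langle x-P_Kx,v-P_Kx\rangle\le0\quad\forall x\in H,\ v\in K.\tag{2.1}$$
We write $\rightharpoonup$ for weak convergence and $t_+=\max\{t,0\}$.

The standard conditions on a bifunction $G:C\times C\to\mathbb R$ are that, for all $u,v,w\in C$,

- (a1) $G(u,u)=0$;
- (a2) $G(u,v)+G(v,u)\le0$;
- (a3) $\limsup_{t\downarrow0}G(tw+(1-t)u,v)\le G(u,v)$;
- (a4) $G(u,\cdot)$ is convex and lower semicontinuous.

They are preserved under sums, and they hold for $G(u,v)=\langle Bu,v-u\rangle$ whenever $B$ is monotone and continuous.

The first lemma is Minty's argument [16], in its form for bifunctions [1].

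**Lemma 2.1.** *If $G$ satisfies (a1)–(a4), then $\mathrm{EP}(G)$ is closed and convex. It contains the weak limit of every weakly convergent sequence $\{w_n\}\subset C$ such that $\limsup_nG(v,w_n)\le0$ for all $v\in C$.*

*Proof.* By (a4), both assertions follow from
$$\mathrm{EP}(G)=\{w\in C:G(v,w)\le0\ \ \forall v\in C\}.\tag{2.2}$$
The inclusion $\subset$ comes from (a2). Conversely, take $w$ in the right-hand set, $v\in C$ and $v_t=tv+(1-t)w$ with $0<t<1$. Then
$$0=G(v_t,v_t)\le tG(v_t,v)+(1-t)G(v_t,w)\le tG(v_t,v).\tag{2.3}$$
Dividing by $t$ and using (a3) gives $G(w,v)\ge0$. ∎

The next lemma is a bifunction version of the three-point inequality for proximal gradient steps; compare [17, Lemma 2.3].

**Lemma 2.2.** *Let $\Theta$ satisfy (a2), let $B:C\to H$ be inverse-strongly monotone with constant $\mu$, and put $G(u,v)=\Theta(u,v)+\langle Bu,v-u\rangle$. Suppose that $r>0$ and $x,u\in C$ satisfy*
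$$\Theta(u,v)+\langle Bx,v-u\rangle+\frac1r\langle v-u,u-x\rangle\ge0\quad\forall v\in C.\tag{2.4}$$
*Then*
$$2rG(v,u)+\Big(1-\frac r{2\mu}\Big)\|x-u\|^2\le\|x-v\|^2-\|u-v\|^2\quad\forall v\in C.\tag{2.5}$$

*Proof.* By (a2) and (2.4),
$$G(v,u)\le\langle Bx-Bv,v-u\rangle+\frac1r\langle v-u,u-x\rangle.$$
Since $v-u=(x-u)-(x-v)$, the first term on the right is at most
$$\|Bx-Bv\|\,\|x-u\|-\mu\|Bx-Bv\|^2\le\frac{\|x-u\|^2}{4\mu}.$$
Now multiply by $2r$ and use $2\langle v-u,u-x\rangle=\|x-v\|^2-\|u-v\|^2-\|x-u\|^2$. ∎

By (2.1), the point $u=P_C(x-rBx)$ satisfies (2.4) with $\Theta=0$. Thus the lemma also covers projection steps.

Given nonexpansive mappings $T_k:C\to C$ and numbers $\pi_k\in(0,1)$, the nested mappings of [6] are
$$U_{n,n+1}=I,\qquad U_{n,k}=\pi_kT_kU_{n,k+1}+(1-\pi_k)I\quad(k=n,\dots,1),\qquad S_n=U_{n,1}.\tag{2.6}$$
All we need about them follows from the recursion (2.7), which appears in the proof of [15, Theorem 3.1].

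**Lemma 2.3.** *Let $z\in\bigcap_kF(T_k)$ and $\{y_n\}\subset C$. Then $\|S_ny_n-z\|\le\|y_n-z\|$ for all $n$. If $\|y_n-z\|^2-\|S_ny_n-z\|^2\to0$ along an infinite set $J\subset\mathbb N$, then $S_ny_n-y_n\to0$ and $T_ky_n-y_n\to0$ along $J$, for each $k$.*

*Proof.* Put $D_{n,k}=\|y_n-z\|^2-\|U_{n,k}y_n-z\|^2$ and $e_{n,k}=T_kU_{n,k+1}y_n-y_n$, so that $U_{n,k}y_n-y_n=\pi_ke_{n,k}$. The identity
$$\|tp+(1-t)q\|^2=t\|p\|^2+(1-t)\|q\|^2-t(1-t)\|p-q\|^2$$
and the nonexpansiveness of $T_k$ give
$$D_{n,k}\ge\pi_kD_{n,k+1}+\pi_k(1-\pi_k)\|e_{n,k}\|^2\quad(1\le k\le n).\tag{2.7}$$
As $D_{n,n+1}=0$, every $D_{n,k}$ is nonnegative, which proves the first assertion. If $D_{n,1}\to0$ along $J$, then (2.7) and induction on $k$ give $D_{n,k}\to0$ and $e_{n,k}\to0$ along $J$ for each $k$. Finally, $S_ny_n-y_n=\pi_1e_{n,1}$, and for $n>k$,
$$\|T_ky_n-y_n\|\le\|y_n-U_{n,k+1}y_n\|+\|e_{n,k}\|\le\|e_{n,k+1}\|+\|e_{n,k}\|.\qquad∎$$

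## 3. Main Results

We state the theorem under the hypotheses that the proof uses. The formulation of [7] is recovered in Corollary 3.3.

**Theorem 3.1.** *Assume that $\Phi$ satisfies (a1)–(a4), that $\Psi,A:C\to H$ are inverse-strongly monotone with constants $\phi,\varrho>0$, and that $f:C\to C$ is a contraction with constant $\alpha\in[0,1)$. Define $S_n$ by (2.6), with $T_k:C\to C$ nonexpansive and $\pi_k\in(0,1)$, and assume that*
$$\Gamma=\bigcap_{k=1}^\infty F(T_k)\cap\Omega\cap\mathrm{VI}(A,C)\ne\emptyset.$$
*Let $\{x_n\},\{u_n\},\{y_n\}\subset C$ satisfy, for $n\ge1$,*
$$\begin{gathered}\Phi(u_n,v)+\langle\Psi x_n,v-u_n\rangle+\frac1{r_n}\langle v-u_n,u_n-x_n\rangle\ge0\quad\forall v\in C,\\ y_n=P_C(u_n-\lambda_nAu_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nS_ny_n,\end{gathered}\tag{3.1}$$
*where*

- (c1) *$\alpha_n,\beta_n,\gamma_n\in[0,1]$ and $\alpha_n+\beta_n+\gamma_n=1$;*
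- (c2) *$\sum_n\alpha_n=\infty$, $\gamma_n>0$ for large $n$, and $\alpha_n/\gamma_n\to0$;*
- (c3) *$0<\lambda_n\le b$ for some $b<2\varrho$, and $\liminf_n\lambda_n>0$;*
- (c4) *$0<r_n\le d$ for some $d<2\phi$, and $\liminf_nr_n>0$.*

*Then all three sequences converge in norm to the unique point $z$ with $z=P_\Gamma f(z)$.*

*Proof.* **Step 1: the point $z$ and the basic estimate.** The mappings $\Psi$, $A$ and $I-T_k$ are monotone and continuous, so the bifunctions
$$\begin{gathered}G_\Psi(u,v)=\Phi(u,v)+\langle\Psi u,v-u\rangle,\\ G_A(u,v)=\langle Au,v-u\rangle,\qquad G_k(u,v)=\langle u-T_ku,v-u\rangle\end{gathered}$$
satisfy (a1)–(a4). Their equilibrium sets are $\Omega$, $\mathrm{VI}(A,C)$ and $F(T_k)$; for the last, test with $v=T_ku$. By Lemma 2.1, $\Gamma$ is closed and convex. The contraction $P_\Gamma f$ therefore has a unique fixed point $z$, and by (2.1) the vector $h=f(z)-z$ satisfies
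$$\langle h,w-z\rangle\le0\quad\forall w\in\Gamma.\tag{3.2}$$

Put $c=\min\{1-d/(2\phi),\,1-b/(2\varrho)\}>0$. For every $v\in C$, Lemma 2.2 gives
$$\begin{aligned}2r_nG_\Psi(v,u_n)+c\|x_n-u_n\|^2&\le\|x_n-v\|^2-\|u_n-v\|^2,\\ 2\lambda_nG_A(v,y_n)+c\|u_n-y_n\|^2&\le\|u_n-v\|^2-\|y_n-v\|^2.\end{aligned}\tag{3.3}$$
For $v=z$, all terms on the left are nonnegative. Together with Lemma 2.3, this shows that
$$\|S_ny_n-z\|\le\|y_n-z\|\le\|u_n-z\|\le\|x_n-z\|.\tag{3.4}$$
Write $s_n=\|x_n-z\|$, $\delta_n=s_n-\|S_ny_n-z\|\ge0$ and $\kappa=1-\alpha$. The triangle inequality yields
$$\begin{aligned}\|x_{n+1}-z-\alpha_nh\|&=\|\alpha_n(f(x_n)-f(z))+\beta_n(x_n-z)+\gamma_n(S_ny_n-z)\|\\ &\le(1-\kappa\alpha_n)s_n-\gamma_n\delta_n.\end{aligned}\tag{3.5}$$
In particular $s_{n+1}\le(1-\kappa\alpha_n)s_n+\alpha_n\|h\|$, so $s_n\le\max\{s_1,\|h\|/\kappa\}$ for all $n$.

**Step 2: reduction to a contraction property.** Fix $\varepsilon>0$. The distance from $x_n$ to the ball with center $z$ and radius $\varepsilon$ is $(s_n-\varepsilon)_+$. We claim that, for some $N$,
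$$(s_{n+1}-\varepsilon)_+\le(1-\kappa\alpha_n)(s_n-\varepsilon)_+\quad\forall n\ge N.\tag{3.6}$$
The claim implies
$$(s_{n+1}-\varepsilon)_+\le(s_N-\varepsilon)_+\exp\Big(-\kappa\sum_{j=N}^n\alpha_j\Big)\longrightarrow0.$$
As $\varepsilon$ is arbitrary, $x_n\to z$, and then $u_n\to z$ and $y_n\to z$ by (3.4).

**Step 3: proof of the claim.** Suppose that the inequality in (3.6) fails for all $n$ in an infinite set $J$. For these $n$,
$$s_{n+1}>\varepsilon\quad\text{and}\quad s_{n+1}>(1-\kappa\alpha_n)s_n+\kappa\varepsilon\alpha_n.\tag{3.7}$$
Let $\nu_n$ be the unit vector $(x_{n+1}-z)/s_{n+1}$. The left side of (3.5) is at least $\langle x_{n+1}-z-\alpha_nh,\nu_n\rangle=s_{n+1}-\alpha_n\langle h,\nu_n\rangle$. Comparing with (3.7), we get
$$\gamma_n\delta_n+\kappa\varepsilon\alpha_n<\alpha_n\langle h,\nu_n\rangle\quad(n\in J).\tag{3.8}$$
Both terms on the left are nonnegative. Hence $\alpha_n>0$, $\gamma_n\delta_n\le\alpha_n\|h\|$ and $\langle h,\nu_n\rangle>\kappa\varepsilon$. Taking all limits along $J$ from now on, we conclude from (c2) and $s_{n+1}>\varepsilon$ that
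$$\delta_n\to0\quad\text{and}\quad\langle h,x_{n+1}-z\rangle>\kappa\varepsilon^2.\tag{3.9}$$

The four numbers in (3.4) are bounded and differ by at most $\delta_n$, so the differences of their squares tend to zero. By (3.3) with $v=z$ and by Lemma 2.3,
$$x_n-u_n\to0,\quad u_n-y_n\to0,\quad S_ny_n-y_n\to0,\quad T_ky_n-y_n\to0\ \ (k\ge1).\tag{3.10}$$
Since (c2) implies $\alpha_n\to0$, we also have
$$x_{n+1}-x_n=\alpha_n(f(x_n)-x_n)+\gamma_n(S_ny_n-x_n)\to0.$$
After passing to an infinite subset of $J$, we may thus assume that $x_n$, $u_n$, $y_n$ and $x_{n+1}$ converge weakly to the same point $w$.

Now let $v\in C$ be arbitrary. The right sides of (3.3) tend to zero by (3.10) and boundedness, while $r_n$ and $\lambda_n$ stay away from zero. Therefore
$$\limsup G_\Psi(v,u_n)\le0,\qquad\limsup G_A(v,y_n)\le0.$$
By (a2) and (3.10), also $G_k(v,y_n)\le\langle y_n-T_ky_n,y_n-v\rangle\to0$ for each $k$. Lemma 2.1 now gives $w\in\Gamma$. But (3.9) gives $\langle h,w-z\rangle\ge\kappa\varepsilon^2>0$, contrary to (3.2). This proves (3.6) and the theorem. ∎

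*Remark 3.2.* The proof applies to any sequences satisfying (3.1). Such sequences exist for every $x_1\in C$ by a classical result [1, 2]: under (a1)–(a4), for each $\xi\in H$ and $r>0$, some $u\in C$ satisfies $\Phi(u,v)+r^{-1}\langle v-u,u-\xi\rangle\ge0$ for all $v\in C$. One takes $r=r_n$ and $\xi=x_n-r_n\Psi x_n$. This fact plays no part in the convergence argument.

The theorems of [7] and [5] follow at once.

**Corollary 3.3** ([7, Theorem 3.1]). *Take $\Phi,\Psi,A,f,T_k$ and $\Gamma\neq\emptyset$ as in Theorem 3.1, with $0<\pi_k\le\sigma<1$. In (3.1), let $\alpha_n,\beta_n,\gamma_n\in[0,1]$, $0<\lambda_n\le b<2\varrho$ and $0<r_n\le d<2\phi$, and assume that*

- (i) *$\alpha_n+\beta_n+\gamma_n=1$;*
- (ii) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- (iii) *$0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;*
- (iv) *$\liminf_n\lambda_n>0$ and $\lambda_{n+1}-\lambda_n\to0$;*
- (v) *$\liminf_nr_n>0$ and $r_{n+1}-r_n\to0$.*

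*Then $x_n$, $u_n$ and $y_n$ tend in norm to $z=P_\Gamma f(z)$.*

*Proof.* Here $\liminf_n\gamma_n=1-\limsup_n\beta_n>0$, so (c2) holds. Conditions (c1), (c3) and (c4) are among the hypotheses. ∎

**Corollary 3.4** (compare [5] and [7, Corollary 3.4]). *Take $\Phi$, $f$ and $S_n$ as in Theorem 3.1, and suppose that $\Gamma=\bigcap_kF(T_k)\cap\mathrm{EP}(\Phi)\ne\emptyset$. Assume (c1), (c2), $r_n>0$ and $\liminf_nr_n>0$. If $\{x_n\},\{u_n\}\subset C$ satisfy*
$$\begin{gathered}\Phi(u_n,v)+\frac1{r_n}\langle v-u_n,u_n-x_n\rangle\ge0\quad\forall v\in C,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nS_nu_n,\end{gathered}\tag{3.11}$$
*then both sequences tend in norm to $z=P_\Gamma f(z)$.*

*Proof.* Take $\Psi=A=0$ and $\lambda_n=1$, so that $y_n=u_n$. The upper bound on $r_n$ was used only to obtain (3.3). The zero mapping satisfies (1.2) for every $\mu$, so Lemma 2.2 with $\mu=r$ gives (3.3) with $c=1/2$. The rest of the proof is unchanged. ∎

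*Remark 3.5.* Iterating an inequality between positive parts is a standard way to prove Xu's lemma [9], and it is used for the monotone case in [15]. Examining only subsequences on which the decrease vanishes is the idea behind [10–12]. A related device in the literature on split feasibility problems absorbs the decrease, divided by $\alpha_n$, into the error term of Xu's lemma. Step 3 combines these ideas by selecting exactly the indices at which (3.6) fails, so that the single inequality (3.8) supplies both halves of the contradiction.

*Remark 3.6.* The proof is simpler than those of [7] and [15] in the following respects.

1. Convergence comes from one contradiction argument. It replaces the comparison of consecutive iterates and the lemmas of Suzuki and Xu in [7]. It also replaces the two cases and the tracking of last indices of increase in [15], and the corresponding use of Maingé's lemma in [14].

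2. Inequality (2.5) is the only estimate needed for the first two lines of (3.1). We do not establish firm nonexpansiveness of resolvents or nonexpansiveness of forward steps, and we never compare resolvents with different parameters. Both [7] and [15] do all three.

3. Lemma 2.1 treats the three kinds of constraint together. Opial's property and maximal monotonicity, used in [7], are not needed. Neither is the transfer of all residuals to $x_n$ carried out in [15, Lemma 4.1 and Theorem 4.2]. As in [15], the limit of the $S_n$ is never formed.

As a by-product, four hypotheses of [7] disappear: $\lambda_{n+1}-\lambda_n\to0$, $r_{n+1}-r_n\to0$, $\liminf_n\beta_n>0$ and $\sup_k\pi_k<1$. The last three are also absent from [15], for the scheme studied there. In addition, (c2) allows $\beta_n\to1$.
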